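# On the Cost of Turning Hard Obstacles into Repulsive Ones

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The survival probability of a Markov chain among hard obstacles can be estimated with particles that are killed on the obstacles, or with particles that are conditioned to avoid them and then weighted. We show that the second method can be the less accurate one. We fix the number $N\ge2$ of particles and let the chain approach a diffusion in a bounded domain, under a uniform accessibility condition and assuming that the limiting Fleming-Viot system does not explode. When selection keeps the accepted particles in place, the repulsive estimate is asymptotically a strict mean-preserving spread of the hard one. The same holds for every look-ahead that is short on the diffusive time scale. For Brownian limits, hard killing is optimal in the convex order among all conditionally unbiased, uniformly integrable schemes with equally weighted particles and the same limiting motion. In an arbitrary medium with hard obstacles, repulsion multiplies the large-$N$ variance by at most 2, and this constant is sharp.

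## INTRODUCTION

Let $X_n$ be a Markov chain with kernel $M$ on a space $E$, killed at its exit time $T$ from a set $S$. Del Moral and Doucet[1] associate two Feynman-Kac models with $T$. The *hard* model is the pair $(1_S,M)$. The *repulsive* model is the pair
$$G'(x)=M(x,S),\qquad M'(x,dy)=M(x,dy)1_S(y)/M(x,S).$$
Each model has two particle interpretations. Under *multinomial selection*, the whole population is resampled at every step. Under *acceptance selection*, a particle stays in place with probability equal to its potential, and is resampled otherwise. All four algorithms give unbiased estimates of the survival probability. Ref.[1] recommends the repulsive ones when $G'$ can be computed, because their particles cannot all die.

In this article we ask whether it can be a mistake to make the obstacles repulsive, even when $G'$ and $M'$ come at no cost.

One would expect not, since the transformation replaces an indicator by its conditional expectation. It can also be iterated. After $k$ iterations the particles look $k$ steps ahead, and on a finite irreducible aperiodic set $S$ the variance tends to zero as $k\to\infty$. For the random walk in an interval, Del Moral and Jasra[2] found larger asymptotic variances for the hard sampler than for the repulsive one. Under multinomial selection this ordering follows from Jensen's inequality, and general orderings of this kind are developed in Ref.[3]. In the other direction, Johansen and Doucet[4] showed by example that full adaptation need not reduce the asymptotic variance of a filtering estimate. These comparisons all concern the limit $N\to\infty$.

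We keep $N\geq2$ fixed and let the time step $h$ tend to zero, so that the chain approaches a diffusion killed at the boundary of a domain. Let $Y$ be the corresponding Fleming-Viot system[5] and let $J_t$ be its number of branchings up to time $t$. Under Assumptions (A)–(C) below, the estimates of the probability of surviving until time $t$ have the following limits.

| Algorithm | Limit as $h\to0$ |
|---|---|
| hard, acceptance | $(1-1/N)^{J_t}$ |
| repulsive with $1\le k=o(1/h)$, acceptance | $W_1\cdots W_{J_t}$, along subsequences |
| either model, multinomial | a Bernoulli variable |

Given $Y$, the factors $W_j$ have mean $1-1/N$ and positive variance. Thus repulsion leaves the limiting motion unchanged and adds noise to each absorption. This noise is at most that of a Beta$(N-1,1)$ variable. For Gaussian and lazy nearest-neighbor walks, the worst case is reached when $k\to\infty$ with $kh\to0$.

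We then show that, for Brownian limits, $(1-1/N)^{J_t}$ is the only functional of the Fleming-Viot system that makes its empirical measure conditionally unbiased. Hence no other unbiased treatment of the boundary can do better while keeping this limiting motion and equal weights.

The last part concerns large populations. If $V_k$ is the asymptotic relative variance under acceptance selection after $k$ iterations, we prove that
$$V_k\le 2V_0,$$
and that the constant is sharp. For the symmetric walk in a long interval, each iteration strictly increases the variance per unit time, up to the ratio $64/(64-3\pi^2)\approx1.86$. For this example we also improve the extinction bound of Ref.[1].

Some of our ingredients are known. The estimate $(1-1/N)^{J_t}$ is studied in Refs.[6,7]. Its optimality has an analogue in idealized splitting, where the count is Poisson and the Lehmann-Scheffé theorem applies.[8] Small-step limits of selection schemes at fixed $N$, and the degeneracy of multinomial selection, are studied in Ref.[9] for bounded killing rates. In our setting the killing is concentrated in a vanishing boundary layer, which is the source of the factors $W_j$. Their Beta limit reflects the classical fact that a continuous compensator, evaluated at the killing time, is exponentially distributed.

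## ITERATED REPULSIVE OBSTACLES

Let $T=\inf\{n\ge0:X_n\notin S\}$. We assume throughout that $M(x,S)>0$ for $x\in S$. For $k\ge0$ put $g_k(x)=\mathbb P_x(T\ge k)$. Let $(G_0,M_0)=(1_S,M)$ on $E$, and for $k\ge1$ and $x\in S$ let
$$G_k(x)=\frac{g_{k+1}(x)}{g_k(x)},\qquad M_k(x,dy)=\frac{M(x,dy)g_k(y)}{g_{k+1}(x)} .$$
Then $(G_1,M_1)=(G',M')$, and each pair is obtained from the previous one by the transformation of Ref.[1]:
$$M_k(x,dy)G_k(y)=G_{k+1}(x)M_{k+1}(x,dy).$$
The kernel $Q_k(x,dy)=G_k(x)M_k(x,dy)$ satisfies
$$Q_k^nf(x)=\mathbb E_x[f(X_n);\,T\ge n+k]/g_k(x).\tag{1}$$
So the killed chain with kernel $Q_k$ is $X$, conditioned on $T\ge k$ and observed up to time $T-k$. We write
$$\kappa_k=1-G_k,\qquad \varepsilon_k=\sup_x\mathbb P_x(T=k).$$

The particle system $\xi_n=(\xi_n^1,\dots,\xi_n^N)$ of depth $k$ has empirical measure $\eta_n^N$. One transition consists of a selection followed by independent $M_k$-moves.

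- Under *multinomial selection*, every particle independently takes the position of a particle $j$ chosen with probability proportional to $G_k(\xi_n^j)$.
- Under *acceptance selection*, particle $i$ does so with probability $\kappa_k(\xi_n^i)$ and otherwise stays in place.

In both cases $j=i$ is allowed. We set
$$Z_n=\prod_{p<n}\eta_p^N(G_k),\qquad \gamma_n^N=Z_n\eta_n^N .$$
For $k=0$ the system stops at the first time $\tau^N$ at which all particles are outside $S$, and $Z_n=0$ afterwards. In all cases
$$\mathbb E[\gamma_{n+1}^N(f)\mid \xi_0,\dots,\xi_n]=\gamma_n^N(Q_kf).\tag{2}$$
If all particles start at $x\in S$, then $g_k(x)Z_{n-k}$ is therefore an unbiased estimate of $\mathbb P_x(T\ge n)$.

For the diffusive limit, we fix $N\geq 2$ and a bounded connected open set $D\subset\mathbb R^d$. The space $E\subset\mathbb R^d$ and the kernel $M$ now depend on a parameter $h\to0$, and $S=E\cap D$. Every point of $D$ is a limit of points of $S$.

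**Assumption (A).** From every starting point, $T<\infty$ almost surely. There is $c>0$, independent of $h$, such that $M(x,S)\ge c$ on $S$.

**Assumption (B).** There is a continuous strong Markov process $B$ whose exit time $T_B$ from $D$ is finite and has an atomless law, from every point of $D$. Whenever $x_h\in S$ tends to $x\in D$, the pair $(X_{\lfloor\cdot/h\rfloor},hT)$ under $\mathbb P_{x_h}$ converges in law to $(B,T_B)$ under $\mathbb P_x$.

The Fleming-Viot system $Y$ consists of $N$ copies of $B$. They move independently, except that a copy reaching $\partial D$ jumps onto one of the other $N-1$, chosen uniformly. We let $J_t$ count these jumps.

**Assumption (C).** From every configuration in $D^N$, $J_t<\infty$ almost surely for all $t$.

For Brownian motion, (C) holds in smooth domains,[10,11] and in every bounded domain when $N=2$.[12] It can fail in irregular domains when $N\ge3$.[13]

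**Example 1.** Let $D$ be smooth. Take either Gaussian steps with covariance $hI$, or the walk on $\sqrt{h/2q}\,\mathbb Z^d$ that moves to each neighbor with probability $q\in(0,1/(2d))$ and otherwise stays put. Then (A)–(C) hold for small $h$, with $B$ a Brownian motion. Moreover,
$$\varepsilon_k\to0\quad\text{as }k\to\infty,\text{ uniformly in }h\text{ and }S.\tag{3}$$
To check (3), rescale the steps to unit size and put $Q=1_SM1_S$. This operator is self-adjoint, with spectrum in $[-1+b,1]$ for some fixed $b>0$. Hence $\|Q^j(I-Q)\|_{2\to2}\le C/j$. Comparison with $M$ gives $\|Q^j\|_{1\to2}=\|Q^j\|_{2\to\infty}\le Cj^{-d/4}$. The kernel of $Q^{k-1}-Q^k$ is therefore at most $Ck^{-1-d/2}$, and it is also at most that of $M^{k-1}$. We use the first bound within distance $r\sqrt k$ of $x$ and the second outside. This gives
$$\mathbb P_x(T=k)=(Q^{k-1}-Q^k)1(x)\le Cr^d/k+C/r^2,$$
which proves (3).

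## DIFFUSIVE LIMITS FOR A FIXED POPULATION

Put $a=1-1/N$. Let $\beta$ have density $(N-1)u^{N-2}$ on $[0,1]$, so that
$$\mathbb E\beta=a,\qquad \mathbb E\beta^2=a^2/(1-N^{-2}).$$
We write $W\le_{cx}\beta$ if $\mathbb E\varphi(W)\le\mathbb E\varphi(\beta)$ for every continuous convex $\varphi$.

**Theorem 1.** *Assume (A)–(C). Let all particles start at $x_h\to x\in D$, and let the depth $k=k(h)$ satisfy $kh\to0$. Under acceptance selection the following hold, in the sense of finite-dimensional distributions in $t$.*

*(i) If $k=0$, then $(\xi_{\lfloor t/h\rfloor},Z_{\lfloor t/h\rfloor})$ converges to $(Y_t,a^{J_t})$, and $\mathbb P(\tau^N\le t/h)\to0$.*

*(ii) If $k\ge1$, every sequence $h\to0$ has a subsequence along which this pair converges to $(Y_t,W_1\cdots W_{J_t})$. Given $Y$ and $W_1,\dots,W_{j-1}$, the factor $W_j$ has mean $a$, has variance at least $ca^2/N^2$, and satisfies $W_j\le_{cx}\beta$.*

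*(iii) If in addition $\varepsilon_{k(h)}\to0$, the $W_j$ are independent copies of $\beta$, independent of $Y$, and no subsequence is needed.*

*Under multinomial selection, for $k=0$ as well as for $k\geq1$, $Z_{\lfloor t/h\rfloor}$ converges in law for each $t$ to a Bernoulli variable with mean $\mathbb P_x(T_B>t)$.*

By (3), part (iii) applies to Example 1 as soon as $k\to\infty$ and $kh\to0$. The theorem ranks the algorithms for all convex losses at once. We write $Z^{\rm hard}$, $Z^{\rm rep}$ and $Z^{\rm mult}$ for $Z_{\lfloor t/h\rfloor}$ in case (i), in case (ii) and under multinomial selection, and $\beta_j$ for independent copies of $\beta$.

**Corollary 1.** *Under the assumptions of Theorem 1, let $\mathbb P_x(T_B\le t)>0$ and let $\varphi$ be continuous and strictly convex on $[0,1]$. Then*
$$\begin{aligned}\lim\mathbb E\varphi(Z^{\rm hard})&<\liminf\mathbb E\varphi(Z^{\rm rep})\le\limsup\mathbb E\varphi(Z^{\rm rep})\\&\le\mathbb E\varphi(\beta_1\cdots\beta_{J_t})<\lim\mathbb E\varphi(Z^{\rm mult}).\end{aligned}$$

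Indeed, given $Y$, any limit in (ii) has mean $a^{J_t}$ and is nonconstant on $\{J_t\ge1\}$. Jensen's inequality, along a subsequence attaining the lower limit, gives the first inequality. Replacing the $W_j$ by $\beta_j$ one at a time, starting from the last, gives the third. Finally, all the limits have mean $\mathbb P_x(T_B>t)$ by (1) and (2). Among laws on $[0,1]$ with this mean, the Bernoulli law is the unique maximizer of the integral of $\varphi$.

The rest of this section proves Theorem 1. We abbreviate $\kappa=\kappa_k$.

### The Weight of One Absorption

Suppose that all particles but one have potential 1. The remaining particle then multiplies $Z$ by $w$, and is replaced by a different particle with probability $p$, where
$$w=1-\frac\kappa N,\qquad p=\frac{(N-1)\kappa}{N-\kappa}.$$
These functions satisfy
$$wp=a\kappa,\qquad w(1-p)=G_k,\qquad G_k\le1-p\le G_k^{1/2}.\tag{4}$$
The last inequality follows from $w^2\ge(1-\kappa/2)^2\ge1-\kappa$.

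A *tagged particle* is a chain $U_n$ with kernel $M_k$ in which, given the path, each time $n$ is marked independently with probability $p(U_n)$. Let $\zeta$ be the first marked time, and put
$$\Pi_n=\prod_{l<n}w(U_l),\qquad W=\Pi_{\zeta+1}.$$

**Lemma 1.** *Assume (A). From every starting point $x$,*
$$\mathbb P_x(\zeta\ge n)\le (Q_k^n1(x))^{1/2},\qquad \mathbb E_xW=a,\qquad W\le_{cx}\beta .$$
*If $k=0$, then $W=a$. If $k\ge1$, then $\operatorname{Var}_xW\ge ca^2/N^2$ and*
$$\mathbb E\beta^2-\mathbb E_xW^2\le\sum_{n\ge0}Q_k^n(\kappa^2)(x)\le\frac{2\sqrt{\varepsilon_k}}{g_k(x)}.\tag{5}$$

*Proof.* The first bound follows from (4) and Jensen's inequality. Together with (1) and (A), it shows that $\zeta<\infty$. For bounded $F$, (4) also gives
$$\mathbb E_x[WF(U_\zeta)]=a\sum_nQ_k^n(\kappa F)(x)=a\,\frac{\mathbb E_x[F(X_{T-k});\,T\ge k]}{g_k(x)}.\tag{6}$$
The second equality uses (1) and $g_k(y)\kappa(y)=\mathbb P_y(T=k)$. Taking $F=1$ gives $\mathbb E_xW=a$. When $k=0$ we have $p=\kappa\in\{0,1\}$, so $W=a$.

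For the convex order, fix a value of $\kappa$. On $[0,w]$, the measure $(1-p)\operatorname{Law}(w\beta)$ has density
$$(1-p)w^{1-N}=(1-\kappa)(1-\kappa/N)^{-N}\le1$$
with respect to $\operatorname{Law}(\beta)$. So $\operatorname{Law}(\beta)-(1-p)\operatorname{Law}(w\beta)$ is a nonnegative measure. Its mass is $p$, and its first moment is $a-aG_k=pw$. For convex $\varphi$, put $\bar\varphi(z)=\mathbb E\varphi(z\beta)$. Jensen's inequality for this measure gives
$$p\,\varphi(zw)+(1-p)\,\bar\varphi(zw)\le\bar\varphi(z).$$
Hence $\bar\varphi(\Pi_n)1_{\zeta\ge n}+\varphi(W)1_{\zeta<n}$ is a bounded supermartingale, and $\mathbb E_x\varphi(W)\le\bar\varphi(1)=\mathbb E\varphi(\beta)$.

For the second moment, the relation $a/w=(N-1+p)/N$ gives
$$a^2\big(1-w^2(1-p)\big)=w^2p\,\big(1-(1-p)/N^2\big).$$
Evaluate this at $U_n$, multiply by $\Pi_n^21_{\zeta\ge n}$, take expectations and sum over $n$. The left side telescopes to $a^2$, so
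$$\operatorname{Var}_xW=N^{-2}\,\mathbb E_x[W^2(1-p(U_\zeta))].\tag{7}$$
For $k\ge1$, (A) gives $g_{k+1}\ge cg_k$. Thus $1-p\ge c$, and the variance bound follows. Rearranging (7), we also find
$$(N^2-1)(\mathbb E\beta^2-\mathbb E_xW^2)=\mathbb E_x[W^2p(U_\zeta)]\le\mathbb E_x[W\kappa(U_\zeta)].$$
By (6), this gives the first inequality in (5).

For the second inequality, let $A=\{g_k\le\sqrt{\varepsilon_k}\}$. Outside $A$ we have $\kappa\le\varepsilon_k/g_k\le\sqrt{\varepsilon_k}$. If $X_{T-k}\in A$, then $T$ exceeds the first entrance time of $A$ by at least $k$. By the strong Markov property this has probability at most $\sqrt{\varepsilon_k}$. Now apply the second equality of (6) with $F=\kappa$. □

The next lemma shows that $W$ is generated in an asymptotically negligible time interval, which begins at a stopping time.

**Lemma 2.** *Assume (A), (B) and $kh\to0$. There are $\delta_h\to0$ with the following property. Let $\sigma$ be the first time at which $U$ is within distance $\delta_h$ of $D^c$. Whenever $U_0=x_h\to x\in D$, the pair $(U_{\lfloor\cdot/h\rfloor\wedge\sigma},h\sigma)$ converges in law to $(B_{\cdot\wedge T_B},T_B)$. Moreover $\mathbb P(\sigma\le\zeta)\to1$ and, in probability,*
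$$\sum_{n<\sigma}\kappa(U_n)\to0,\qquad g_k(U_\sigma)\to1,\qquad h(\zeta-\sigma)\to0 .$$

*Proof.* First fix a small $\delta$, and let $\sigma_\delta$ denote the corresponding time for either $U$ or $X$. For a bounded path functional $F$,
$$\mathbb E\Big[F(U_{\cdot\wedge\sigma_\delta})\prod_{n<\sigma_\delta}G_k(U_n);\,\sigma_\delta<\infty\Big]=\frac{\mathbb E[F(X_{\cdot\wedge\sigma_\delta})\,g_k(X_{\sigma_\delta})]}{g_k(x_h)}.$$
By (B) and $kh\to0$, $g_k\to1$ uniformly on compact subsets of $D$. Since $B$ is continuous, $X_{\sigma_\delta}$ is at distance at least $\delta/2$ from $D^c$ with probability tending to one. Taking $F=1$ shows that the product on the left tends to one in probability. It follows that the two stopped paths have total variation distance $o(1)$, that $g_k(U_{\sigma_\delta})\to1$, and that $\sum_{n<\sigma_\delta}\kappa(U_n)\to0$. Since $1-p\ge G_k$, we also get $\mathbb P(\zeta<\sigma_\delta)\to0$.

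Lemma 1, applied at time $\sigma_\delta$, gives for every $u>0$
$$\mathbb P(\zeta\ge\sigma_\delta+u/h)\le\mathbb P(T\ge\sigma_\delta+u/h)^{1/2}+o(1).$$
By (B) and path continuity, the probability on the right tends to zero as $h\to0$ and then $\delta\to0$. These limits hold along every convergent sequence of starting points, so they are uniform on compact subsets of $D$. A diagonal choice of $\delta_h$ completes the proof. □

### Acceptance Selection

Start the system from $y_h\in S^N$, with $y_h\to y\in D^N$. Let $\rho$ be the first step at which a particle selects a different particle, or the system stops. We call the steps $0,\dots,\rho$ a *cycle*. Its *weight* is $Z_{\rho+1}$.

Let $\sigma_*$ be the minimum of $\rho$ and the first time at which some particle is within $\delta_h$ of $D^c$. The *record* of the cycle is
$$\Theta^h=\big(\xi_{\lfloor\cdot/h\rfloor\wedge\sigma_*},\ h\sigma_*,\ h(\rho+1),\ Z_{\sigma_*},\ \xi_{\rho+1}\big).$$
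If $\theta$ is the first branching time of $Y$ started at $y$, the corresponding record $\Theta$ consists of the paths stopped at $\theta-$, followed by $\theta,\theta,1,Y_\theta$.

**Lemma 3.** *Assume (A), (B) and $kh\to0$. Then $\Theta^h$ converges in law to $\Theta$. Up to errors that vanish in probability, $(\Theta^h,Z_{\rho+1})$ equals a pair $(\tilde\Theta,\tilde W)$ in which the conditional law of $\tilde W$ given $\tilde\Theta$ is a mixture of the laws of $W$ in Lemma 1. If $k\geq1$ and $\varepsilon_k\to0$, then $\mathbb EZ_{\rho+1}^2\to\mathbb E\beta^2$.*

*Proof.* Take $N$ independent tagged particles $U^i$ started at $y_h^i$, with times $\sigma_i$ and $\zeta_i$. At its first mark, each one selects one of the other $N-1$ uniformly. Let $I$ minimize $\sigma_i$. The limits of the $h\sigma_i$ are independent and atomless. So, by Lemma 2, with probability tending to one
$$\sigma_I\le\zeta_I<\sigma_j\le\zeta_j\quad\text{for all }j\ne I.\tag{8}$$
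Also $\Delta=\sum_j\sum_{n<\sigma_j}\kappa(U_n^j)$ tends to zero in probability.

We couple these particles with the true system. At a given configuration, write $\kappa^i$ for the value of $\kappa$ at particle $i$, and put $r^i=\sum_{l\ne i}\kappa^l$. Particle $i$ selects $j\ne i$ with probability
$$\frac{\kappa^i(1-\kappa^j)}{N-\kappa^i-r^i}\ \text{ in the true system},\qquad\frac{\kappa^i}{N-\kappa^i}\ \text{ in the tagged system}.$$
These differ by at most $C\kappa^ir^i$. Indeed, if $r^i\le1/2$, both denominators are at least $1/2$. Otherwise both probabilities are at most $\kappa^i\le2\kappa^ir^i$.

Thus the selections at step $n$ can be coupled with failure probability at most $CR_n$, where $R_n=\sum_i\kappa^ir^i$. This also covers extinction, since then $R_n\ge1$. We use the same mutations in both systems. On (8), every product $\kappa^i\kappa^l$ with $i\neq l$ contains an index other than $I$, so $\sum_{n\le\zeta_I}R_n\le2N\Delta$. For every $u>0$, the probability of a failure during the cycle is therefore at most
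$$Cu+\mathbb P(2N\Delta>u)+o(1).$$
So the coupling succeeds with probability tending to one.

When it succeeds and (8) holds, $\rho=\zeta_I$ and $\sigma_*=\sigma_I$. Moreover $|Z_{\rho+1}-\tilde W|\le\Delta$, where $\tilde W$ is the weight of the tagged particle $I$ restarted at time $\sigma_I$.

Between times $\sigma_I$ and $\zeta_I$, the other particles move by $o(1)$, by Lemma 2. Their limiting positions lie in $D$. The last mutation also moves each particle by $o(1)$, by (B) and the local convergence $g_k\to1$. Hence $\Theta^h$ converges in law to $\Theta$.

The same estimates show that, up to a vanishing error, $\Theta^h$ is a function $\tilde\Theta$ of three things: the path $U^I$ up to $\sigma_I$, the other tagged particles, and the selected label. The event $\{I=i\}$ does not depend on the evolution of $U^i$ after $\sigma_i$, nor on its marks. Given these data, $\tilde W$ therefore has the law of $W$ started at $U^I_{\sigma_I}$. The last assertion follows from (5) and $g_k(U^I_{\sigma_I})\to1$. □

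*Proof of Theorem 1, (i)–(iii).* Let $\mathcal W$ be a weakly closed convex set of laws on $[0,1]$ that contains the law of $W$ for all starting points and all small $h$. For $k=0$ we take $\{\delta_a\}$. For $k\ge1$ we take the set defined by the three properties in (ii), as Lemma 1 allows.

Let $(\Theta^h_j,W^h_j)$ be the record and weight of the $j$th cycle. Lemma 3 holds along every convergent sequence of initial configurations, hence locally uniformly on $D^N$. By the Markov property and induction on $j$, the sequence $(\Theta_j^h,W_j^h)_{j\ge1}$ is tight, and any limit $(\Theta_j,W_j)_{j\geq1}$ has two properties.

1. Given the first $j-1$ pairs, $\Theta_j$ is a Fleming-Viot record started from the final configuration of $\Theta_{j-1}$.
2. Given these pairs and $\Theta_j$, the law of $W_j$ belongs to $\mathcal W$.

For the second property, note that $\mathcal W$ is defined by countably many inequalities $\nu(\phi)\le0$ with $\phi$ continuous. For each such $\phi$ and each bounded uniformly continuous $F\ge0$, Lemma 3 gives $\limsup\mathbb E[F(\Theta^h)\phi(Z_{\rho+1})]\le0$, locally uniformly in the initial configuration. This inequality passes to the limit.

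By the first property, the records concatenate to a copy of $Y$. It also shows that $(\Theta_l)_{l>j}$ is independent of $W_1,\dots,W_j$ given $\Theta_1,\dots,\Theta_j$. Hence the law of $W_j$ given $Y,W_1,\dots,W_{j-1}$ belongs to $\mathcal W$.

A fixed $t>0$ is almost surely not a branching time, and $J_t<\infty$ by (C). With probability tending to one, $\lfloor t/h\rfloor$ therefore falls in some cycle before its time $\sigma_*$, with no previous extinction. The unfinished cycle contributes a factor $1-o(1)$ to $Z$. This proves (i) and (ii).

In case (iii), Lemma 3 gives $\mathbb EW_j^2=\mathbb E\beta^2$. The conditional second moment of $W_j$ is at most $\mathbb E\beta^2$, so it equals $\mathbb E\beta^2$ almost surely. A variable $W\le_{cx}\beta$ with this second moment has the law of $\beta$, because the functions $u\mapsto\mathbb E(W-u)_+$ and $u\mapsto\mathbb E(\beta-u)_+$ are ordered and have the same integral on $[0,1]$. This proves (iii). □

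**Example 2.** For the lattice walk of Example 1 in an interval, $\kappa_1$ equals $q$ at the two end sites and vanishes elsewhere. For $k=1$ and any starting point,
$$W=(1-q/N)^\Gamma,$$
where $\Gamma$ is geometric on $\{1,2,\dots\}$ with parameter $q(N-1)/(N-q)$. We may take $\mathcal W$ to consist of this law alone. The factors in (ii) are then independent copies of $W$, independent of $Y$.

### Multinomial Selection

*End of the proof of Theorem 1.* Let $n=\lfloor t/h\rfloor$ and $\alpha=\mathbb P_x(T_B>t)$. Since $0\le Z_n\le1$ and $\mathbb EZ_n\to\alpha$, it suffices to show that $\liminf\mathbb EZ_n^2\ge\alpha$.

We use the coalescent formula of Ref.[14]. Writing $F^\circ(y,y')=F(y,y)$, conditional independence of the particles gives
$$\mathbb E[(\gamma^N_{l+1})^{\otimes2}(F)\mid\xi_0,\dots,\xi_l]=(\gamma_l^N)^{\otimes2}Q_k^{\otimes2}\big(aF+N^{-1}F^\circ\big).$$
So $\mathbb EZ_n^2$ is the probability that two $Q_k$-chains both survive $n$ steps, when after each step the second is reset onto the first with probability $1/N$.

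Condition on the reset times. The intervals between them, up to time $n$, have maximal length $o(1/h)$ in probability. On each interval the two chains are independent copies started at the same point.

Fix $\delta$, and call an interval *early* if the first chain is alive at its start and has not yet reached its time $\sigma_\delta$. By symmetry and a union bound, the probability that the second chain dies in an early interval is at most the probability that the first one does. The latter tends to zero by (1), because $kh\to0$ and $h(T-\sigma_\delta)$ is bounded away from zero in probability. Therefore
$$\liminf\mathbb EZ_n^2\ge\mathbb P_x\big(\operatorname{dist}(B_s,D^c)>\delta\text{ for all }s\le t\big).$$
The right side tends to $\alpha$ as $\delta\to0$. □

## OPTIMALITY OF HARD KILLING

We now allow any treatment of the boundary. For each $h$, let $(\xi_n,Z_n)$ be adapted to a filtration $(\mathcal F_n)$, with $\xi_n\in E^N$, $Z_n\ge0$ and $Z_0=1$. Put $\gamma_n^N=Z_n\eta_n^N$ and $P_tf(x)=\mathbb E_x[f(B_t);T_B>t]$.

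**Assumption (D).** There are sub-Markov kernels $R_h$ such that
$$\mathbb E[\gamma_{n+1}^N(f)\mid\mathcal F_n]=\gamma_n^N(R_hf)$$
for all bounded measurable $f$. For bounded continuous $f$, we have $R_h^{n}f(x_h)\to P_tf(x)$ whenever $x_h\to x\in D$ and $nh\to t$. The finite-dimensional distributions of $\xi_{\lfloor t/h\rfloor}$ converge to those of $Y$. For each $t$, the variables $Z_{\lfloor t/h\rfloor}$ are uniformly integrable.

The acceptance algorithms of Theorem 1 satisfy (D) with $R_h=Q_k$. Let $m_t$ be the empirical measure of $Y_t$.

**Theorem 2.** *Let $B$ be Brownian motion, and assume (C) and (D). For every $t$, every bounded continuous $f$ and every convex $\varphi:\mathbb R\to\mathbb R$,*
$$\liminf_{h\to0}\mathbb E\varphi\big(\gamma^N_{\lfloor t/h\rfloor}(f)\big)\ge\mathbb E\varphi\big(a^{J_t}m_t(f)\big).$$
*Under (A) and (B), the hard algorithm with acceptance selection attains this bound.*

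The theorem does not cover schemes that give the particles unequal weights or change their limiting motion, such as guiding by the ground state.

*Proof.* Let $\mathbb T$ be a countable dense set of times containing $0$ and $t$. Choose a subsequence that attains the lower limit and along which the positions and weights at the times of $\mathbb T$ converge jointly, to $(Y_s,\hat Z_s)_{s\in\mathbb T}$. Let $(\mathcal G_s)$ be the completed filtration of $Y$, and put $z_s=\mathbb E[\hat Z_s\mid\mathcal G_s]$. By Fatou's lemma, uniform integrability and Jensen's inequality, it suffices to prove that
$$z_t=a^{J_t}.\tag{9}$$

Iterate the identity in (D), multiply by a bounded continuous function of finitely many past positions, and pass to the limit. For $s\le u$ in $\mathbb T$ we obtain
$$\mathbb E[z_um_u(f)\mid\mathcal G_s]=z_sm_s(P_{u-s}f).\tag{10}$$
A monotone class argument extends (10) to bounded measurable $f$ on $D$.

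Let $\phi_l$ be an orthonormal basis of Dirichlet eigenfunctions, with $P_s\phi_l=e^{-\lambda_ls}\phi_l$ and $\phi_1>0$. They are bounded and smooth in $D$. We use three facts.

First, $\phi_l(B_s)\to0$ as $s\uparrow T_B$. This holds because $e^{\lambda_ls}\phi_l(B_s)1_{s<T_B}$ is a martingale of a Brownian filtration, hence continuous.

Second, the eigenfunction expansion of any $f\in C_c^\infty(D)$ converges in $C^1$ on compact subsets of $D$. Indeed, it converges in $L^2$ after applying any power of the Laplacian, and interior elliptic regularity applies.

Third, $(\mathcal G_s)$ is generated by the driving Brownian motions $B^1,\dots,B^N$ and by the labels selected so far. Applying the Brownian representation theorem on each interval between branchings, we see that every martingale is a stochastic integral with respect to the $B^i$ on these intervals. At a branching, its left limit is the average of its $N-1$ possible values.

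By (10), each process $e^{\lambda_ls}z_sm_s(\phi_l)$ extends to a càdlàg martingale. We use $l=1$ to define $z_s$ at all times. This is possible because $m_s(\phi_1)$ and its left limits are positive. By right continuity, the same $z$ serves for all $l$.

Between branchings, $z$ is an Itô process, say $dz=b\,ds+\sum_ic_i\cdot dB^i$. The martingale property gives, almost surely for almost every $s$,
$$\sum_i\big(b\,\phi_l(Y_s^i)+c_i\cdot\nabla\phi_l(Y_s^i)\big)=0\quad\text{for all }l.$$
By the second fact, the same identity holds for every $f\in C_c^\infty(D)$. The points $Y_s^i$ are distinct for almost every $s$, so $b=0$ and all $c_i=0$. Thus $z$ is constant between branchings.

Now suppose that particle $i$ is absorbed. The other positions $y_j$, $j\ne i$, are almost surely distinct, because conditionally on the past branchings and the time of absorption they have a joint density. Let $z^-$ be the value of $z$ before the branching, and let $z^{(j)}$ be its value afterwards if $j$ is selected. The first and third facts give
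$$\frac1{N-1}\sum_{j\ne i}z^{(j)}\Big(f(y_j)+\sum_{r\ne i}f(y_r)\Big)=z^-\sum_{r\ne i}f(y_r)$$
for all eigenfunctions $f$, hence for all $f\in C_c^\infty(D)$. Therefore
$$z^{(j)}+\sum_{r\neq i}z^{(r)}=(N-1)z^-\quad\text{for each }j\neq i,$$
which forces $z^{(j)}=az^-$. Since $z_0=1$ and $J_t<\infty$, this proves (9). The last assertion of the theorem follows from Theorem 1(i). □

## LARGE POPULATIONS

We return to a fixed, arbitrary medium and use acceptance selection, with all particles started at $x\in S$. For $0\le k\le n$, the asymptotic relative variance of the estimate $g_k(x)Z_{n-k}$ of $\mathbb P_x(T\ge n)$ is
$$V_k(n)=\lim_{N\to\infty}N\operatorname{Var}(Z_{n-k})/(\mathbb EZ_{n-k})^2.$$

**Theorem 3.** *If $M(y,S)>0$ for all $y\in S$, this limit exists and*
$$V_k(n)\le V_0(n)-\log\mathbb P_x(T\ge n)\le2V_0(n).$$
*The constant 2 cannot be lowered, even for $k=1$ and a symmetric kernel on a two-point set $S$.*

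*Proof.* For $k\le j\le n$, let $\mathbb P^j=\mathbb P_x(\,\cdot\mid T\ge j)$ and $\ell_j=\mathbb P^j(T>j)$. By (1), the Feynman-Kac flow of depth $k$ at time $j-k$ is the law of $X_{j-k}$ under $\mathbb P^j$. Let $H_{k,j}$ be $Q_k^{n-j}1$, normalized to have mean one under this law, and let $s_{k,j}$ be its second moment. Thus
$$H_{k,j}(X_{j-k})=\frac{\mathbb P^j(T\ge n\mid X_{j-k})}{\mathbb P^j(T\ge n)},\qquad s_{k,k}=s_{k,n}=1.$$
The Markov property and the conditional Jensen inequality give
$$s_{k,j}\le s_{0,j}.\tag{11}$$

By (2), $\gamma^N_{j-k}(Q_k^{n-j}1)$ is a martingale in $j$, as in Ref.[1]. Given the past, the particles move independently with the kernel
$$K_\eta f=Q_kf+\kappa_k\,\eta(Q_kf)/\eta(G_k),$$
where $\eta$ is their empirical measure. Each increment therefore has conditional variance
$$N^{-1}Z_{j-k+1}^2\,\eta\big(K_\eta(f^2)-(K_\eta f)^2\big),\qquad f=Q_k^{n-j-1}1 .$$
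After multiplication by $N$, these quantities are bounded, and they converge in probability by the law of large numbers for the particle system.[1] At the limiting flow, $K_\eta H_{k,j+1}=\ell_jH_{k,j}+\kappa_k$. Summing over $j$ and using $s_{k,k}=s_{k,n}$, we get
$$V_k(n)=\sum_{j=k}^{n-1}\Big[(1-\ell_j^2)s_{k,j}-\mathbb E^j\big(2\ell_jH_{k,j}\kappa_k+\kappa_k^2\big)(X_{j-k})\Big].\tag{12}$$

For $k=0$ and $j<n$, the function $H_{0,j}$ vanishes outside $S$, and $\kappa_0=1_{E\setminus S}$. The Cauchy-Schwarz inequality gives $s_{0,j}\ge1/\ell_j$. Hence
$$V_0(n)=\sum_{j<n}\big[(1-\ell_j^2)s_{0,j}-(1-\ell_j)\big]\ge\sum_{j<n}(1/\ell_j-1)\ge-\log\mathbb P_x(T\ge n).\tag{13}$$
By (11)–(13), $V_k(n)\le V_0(n)+\sum_{j<n}(1-\ell_j)$. Since $1-\ell_j\le-\log\ell_j$, both inequalities follow.

For sharpness, let $S$ be finite and let the restriction of $M$ to $S$ be irreducible and aperiodic. Let $\lambda$ be its Perron eigenvalue, $\mu$ its left eigenprobability and $e$ its right eigenvector, with $\mu(e)=1$. Far from both ends of the time interval, the flow of depth $k\ge1$ tends to $\lambda^{1-k}g_k\mu$, and $H_{k,j}$ tends to $\lambda^{k-1}e/g_k$. So $v_k=\lim_nV_k(n)/n$ exists, and
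$$\begin{aligned}v_0&=(1-\lambda^2)\mu(e^2)/\lambda-(1-\lambda),\\ v_k&=(1-\lambda^2)\lambda^{k-1}\mu(e^2/g_k)-2\lambda\mu(e\kappa_k)-\lambda^{1-k}\mu(g_k\kappa_k^2),\qquad k\ge1.\end{aligned}\tag{14}$$

Take $S=\{1,2\}$, with $M(1,2)=M(2,1)=\delta^2$ and $M(2,E\setminus S)=\delta$. The chain stays put otherwise. As $\delta\to0$, we have $1-\lambda\sim\delta^2$, $\mu(2)\sim e(2)\sim\delta$ and $\mu(e^2)\to1$. Both $\mu(e\kappa_1)$ and $\mu(\kappa_1^2)$ are $O(\delta^3)$. Thus $v_0\sim\delta^2$ and $v_1\sim2\delta^2$. □

Under multinomial selection the same computation gives the variance $\sum_{j=k}^{n-1}(s_{k,j}-1)$. By (11), repulsion never increases it. The reversal is therefore specific to acceptance selection.

Formula (14) also shows when the reversal occurs. Suppose that $M$ is symmetric on $S$, and let $\psi$ be its ground state, with $\sum\psi^2=1$. Then $1-\lambda=\mathcal K+\mathcal V$, where the kinetic and potential energies are
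$$\mathcal K=\tfrac12\sum_{x,y\in S}M(x,y)(\psi(x)-\psi(y))^2,\qquad\mathcal V=\sum_{x\in S}\kappa_1(x)\psi(x)^2 .$$
Since $\mu e=\psi^2$, (14) becomes
$$v_1-\lambda v_0=\lambda(\mathcal K-\mathcal V)-\mu(\kappa_1^2).$$
Repulsion can therefore increase the variance only if the kinetic energy exceeds the potential energy. This is the situation for a walk with small steps between walls.

**Corollary 2.** *Let $S=\{0,\dots,L\}$, and let the walk on $\mathbb Z$ jump by $\pm1$ with probability $q\in(0,1/2)$ each and otherwise stay put. For fixed $L$, $v_k\to0$ as $k\to\infty$. For fixed $k$,*
$$\lim_{L\to\infty}\frac{v_k}{v_0}=\frac{64-3\pi^2c_k}{64-3\pi^2},$$
*where $1=c_0>c_1=q>c_2>\cdots$ and $c_k\to0$.*

*Proof.* For fixed $L$ we have $g_k\sim\lambda^{k-1}e$ and $\kappa_k\to1-\lambda$, so (14) gives $v_k\to0$.

Now fix $k\ge1$. Both $\mu$ and $e$ are proportional to $\sin(\pi(x+1)/(L+2))$, and $1-\lambda$ is of order $L^{-2}$. Except within distance $k$ of the ends, $g_k=1$ and $\kappa_k=0$. Moreover $g_k$ is bounded below uniformly in $L$. Hence $\mu(e\kappa_k)=O(L^{-3})$, and both $\mu(e^2)$ and $\mu(e^2/g_k)$ tend to
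$$\frac{\int_0^\pi\sin^3\int_0^\pi\sin}{(\int_0^\pi\sin^2)^2}=\frac{32}{3\pi^2}.$$

Let $\bar Q$ be the kernel of the walk on $\{1,2,\dots\}$ killed at 0. For this walk put $\bar f_k(y)=\mathbb P_y(T=k)$ and $\bar g_k(y)=\mathbb P_y(T\ge k)$. Since $2q\mu(0)=1-\lambda$ and $\mu(y-1)/\mu(0)\to y$, we have
$$\frac{\mu(g_k\kappa_k^2)}{1-\lambda}\longrightarrow c_k:=\frac1q\sum_{y\ge1}y\,\frac{\bar f_k(y)^2}{\bar g_k(y)}.$$
Together with (14), this gives the stated limit, with $c_1=q$.

Since $\bar f_{k+1}=\bar Q\bar f_k$ and $\bar g_{k+1}=\bar Q\bar g_k$, the Cauchy-Schwarz inequality gives
$$\bar f_{k+1}^2/\bar g_{k+1}\le\bar Q(\bar f_k^2/\bar g_k).$$
It is strict at $y=k+1$, because $\bar f_k(k)>0=\bar f_k(k+1)$. As $\sum_yy\bar Q(y,z)=z$, we get $c_{k+1}<c_k$.

Finally, the measure $g_k\mu$ is a left eigenvector of $Q_k$ with eigenvalue $\lambda$. Integrating the second inequality of (5) against it gives $\mu(g_k\kappa_k^2)/(1-\lambda)\le2\sqrt{\varepsilon_k}$. So $c_k\to0$ by (3). □

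The remaining argument for repulsive obstacles is that the hard system can die. In this example, Lemma 1 of Ref.[1] gives $\mathbb P(\tau^N\le n)\le nq^N$. On the diffusive scale $n\approx L^2$, that bound is useful only if $N$ grows like $\log L$. Theorem 1(i) shows that no growth is needed under acceptance selection. The next estimate makes this quantitative for $N\ge3$.

**Proposition 1.** *In the setting of Corollary 2, let $L\ge1$ and $q\le1/3$, and start all particles at $\lfloor L/2\rfloor$. The hard algorithm with acceptance selection satisfies*
$$\mathbb P(\tau^N\le n)\le n\,(L+2)^{-N}.$$

*Proof.* Identify $-1$ and $L+1$ with a single point $o$ of a cycle of length $L+2$. Let $u_j(x)$ be the probability that the free walk on this cycle, started at $x$, is at $o$ at time $j$.

We claim that $u_j$ is a nonincreasing function of the distance to $o$. This holds for $j=0$. Each difference of $u_{j+1}$ between consecutive distances is a combination of such differences of $u_j$, with coefficients among $q$, $1-2q$ and $1-3q$. These are nonnegative, so the claim follows by induction.

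Selection moves only the particles located at $o$, so it cannot increase $\prod_iu_{n-j}(\xi_j^i)$. Mutation preserves the expectation of this product as $j$ increases by one. The product, set to zero after $\tau^N$, is thus a supermartingale for $j\le n$. At time $n$ it equals $1_{\tau^N=n}$. Hence
$$\mathbb P(\tau^N=n)\le u_n(\lfloor L/2\rfloor)^N.$$
The function $u_n$ sums to one over the cycle and is minimal at $\lfloor L/2\rfloor$, so the right side is at most $(L+2)^{-N}$. Summing over the possible extinction times completes the proof. □
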